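# Hessian-driven damping in a continuum. Nonuniqueness for the one-dimensional Navier–Stokes equations with viscosity $\rho^\theta$ and pressure $\rho^\gamma$, $\theta>\gamma>1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given exponents $\theta>\gamma>1$, we consider on the circle the unforced system

$$\text{(NS)}\qquad \rho_t+(\rho u)_x=0,\qquad (\rho u)_t+(\rho u^2+\rho^\gamma)_x=(\rho^\theta u_x)_x .$$

We construct continuous initial data, smooth and of positive density except at one point, from which a continuum of global weak solutions emanates. All these solutions satisfy the energy inequality and the Bresch–Desjardins entropy inequality. For $1<\gamma<\theta<2\gamma$, this answers in the negative a uniqueness question of Li, Li and Xin.

In mass coordinates, (NS) is an inertial system with Hessian-driven damping. For $\theta=\gamma$ it is the system (DIN) of Alvarez, Attouch, Bolte and Redont, and its Lagrangian solutions are unique. For $\theta>\gamma$, the first-order form of the equations shows that the fluid can imitate rigid bodies undergoing almost elastic shocks. Nonuniqueness comes from a cascade of such shocks accumulating at the initial time.

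**Résumé**

Pour $\theta>\gamma>1$, nous construisons une donnée initiale, régulière et de densité positive sauf en un point, pour laquelle (NS) admet un continuum de solutions faibles globales vérifiant les inégalités d'énergie et de Bresch–Desjardins. La preuve traite le fluide comme un système inertiel amorti par un hessien et y réalise une cascade de chocs presque élastiques. Pour $\theta=\gamma$, les solutions lagrangiennes sont uniques.

*MSC:* 35Q30; 35A02; 76N10; 70F35

*Keywords:* Hessian-driven damping; Compressible Navier–Stokes equations; Degenerate viscosity; Vacuum; Nonuniqueness; Shocks in mechanics

## 1. Introduction

Let $\gamma>1$, $\theta>1$ and $\mathbb T=\mathbb R/\mathbb Z$. This paper is concerned with the Cauchy problem for

$$\text{(NS)}\qquad \rho_t+(\rho u)_x=0,\qquad (\rho u)_t+(\rho u^2+\rho^\gamma)_x=(\rho^\theta u_x)_x,\qquad x\in\mathbb T,$$

where $\rho\ge0$ is the density of a fluid and $u$ its velocity.

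Our starting point is the system

$$\text{(DIN)}\qquad \ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$$

of Alvarez, Attouch, Bolte and Redont [1]. These authors observed that the Hessian term is a time derivative, so that (DIN) has a first-order form which survives when $\Phi$ is singular. They proposed to use this fact for partial differential equations and for shocks. Attouch, Maingé and Redont [2] later proved well-posedness for nonsmooth convex potentials. This contrasts with classical impact dynamics, where uniqueness can fail [3,17].

The system (NS) belongs to the same family. Let $X(t,s)$ be the position of the particle with mass label $s$. Formally, in $L^2(\mathrm ds)$,

$$\ddot X+\nabla^2\Phi(X)\dot X+\nabla\Psi(X)=0,\qquad \Phi(X)=\int\frac{X_s^{1-\theta}}{\theta(\theta-1)}\,\mathrm ds,\quad \Psi(X)=\int\frac{X_s^{1-\gamma}}{\gamma-1}\,\mathrm ds. \tag{1}$$

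Both potentials are convex. For $\theta=\gamma$ they are proportional, and (1) is (DIN) with $\alpha=0$ and $\beta=1/\gamma$. The Liapounov function of [1] becomes $\Psi+\frac12|\dot X+\nabla\Phi|^2$, which is the entropy of Kanel' [12] and of Bresch and Desjardins [4]. We ask whether Hessian damping still determines the motion when the two potentials are no longer proportional.

For (NS) this is a known open problem. Regular data with density bounded away from zero give unique global solutions in various ranges of exponents [5,6,8,14]. In the presence of vacuum, Li, Li and Xin [13] constructed global entropy weak solutions for $\theta>1/2$, $\gamma\ge1$ and $\gamma>\theta/2$. They obtained short-time uniqueness for certain regular vacuum profiles when $\gamma>\max(1,\theta)$, and left general uniqueness open [13, Remark 2.10]. Weak–strong uniqueness is studied in [7]. For constant viscosity, Hoff and Serre [10] found a failure of continuous dependence, caused by stress transmitted through the vacuum. That mechanism is absent from (NS), where the stress vanishes in the vacuum.

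We prove that **uniqueness fails for all $\theta>\gamma>1$** (Theorem 6.1). A single point of vacuum suffices. There is no external force, and the energy and entropy inequalities hold with their exact constants. To our knowledge, this is the first example of nonuniqueness in the entropy class in one space dimension. The solutions belong to a Lagrangian class in which uniqueness holds for $\theta=\gamma$ (Proposition 7.1). We make no claim about $\theta<\gamma$, a range which contains the viscous Saint-Venant system.

The mechanism is as follows. When $\theta>\gamma$, viscosity dominates pressure at high density, and pressure dominates at low density. A very dense piece of fluid therefore behaves for a long time as a rigid body, while a light piece behaves as a spring. We assemble a heavy wall and two balls which reach it almost simultaneously. The exit speed of the outer ball depends on the order of the collisions, hence on a minute displacement of the wall. That speed decides whether the ball displaces the wall of a larger copy of the device in time. Infinitely many copies, accumulating at $(t,x)=(0,0)$, then transmit information which is absent from the initial data.

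Several ingredients have earlier sources. The dependence of multiple impacts on their order is classical [3,15]. Indeterminism through accumulating collisions appears in [16,17]. Scale-invariant data were proposed as a source of nonuniqueness for incompressible flows by Jia and Šverák [11]. Lagrangian semi-discretization is a standard tool [9], and Proposition 3.1(i) is a discrete version of a maximum principle from [6].

Section 2 constructs solutions from finite-dimensional versions of (1). Section 3 shows that dense fluid is rigid. Section 4 studies the mechanical device, and Section 5 realizes it inside the fluid at every scale. Nonuniqueness is proved in Section 6, and Section 7 treats $\theta=\gamma$.

## 2. Global existence

In this section $\gamma>1$ and $\theta>1$ are arbitrary.

### 2.1. Entropy solutions

**Definition 2.1.** A pair $(\rho,u)$ on $[0,+\infty[\times\mathbb T$ is an *entropy solution* of (NS) with data $(\rho_0,u_0)$ if the following hold.

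(i) The density $\rho\ge0$ is bounded and continuous, and $\sqrt\rho\,u$ and $(\rho^{\theta-1/2})_x$ belong to $L^\infty_tL^2_x$.

(ii) The viscous stress, defined as the distribution
$$\Lambda=(\rho^\theta u)_x-\tfrac{2\theta}{2\theta-1}(\rho^{\theta-1/2})_x\sqrt\rho\,u,$$
belongs to $L^2_tL^2_x$ and vanishes a.e. on $\{\rho=0\}$.

(iii) (NS) holds in the sense of distributions with $\Lambda$ in place of $\rho^\theta u_x$, and $(\rho,\rho u)$ tends weakly to $(\rho_0,\rho_0u_0)$ as $t\to0$.

(iv) With $w=u+\rho^{\theta-2}\rho_x$, and all integrals taken over $\{\rho>0\}$, neither of the quantities
$$\int\Big(\frac{\rho u^2}2+\frac{\rho^\gamma}{\gamma-1}\Big)(t)+\int_0^t\!\!\int\frac{\Lambda^2}{\rho^\theta},\qquad \int\Big(\frac{\rho w^2}2+\frac{\rho^\gamma}{\gamma-1}\Big)(t)+\gamma\int_0^t\!\!\int\rho^{\gamma+\theta-3}\rho_x^2$$
exceeds its initial value.

Such a solution is a global entropy weak solution in the sense of [13, Definition 2.5].

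### 2.2. (NS) as a first-order system

It is convenient to allow arbitrary units. Given $A,B>0$, set

$$\sigma(\tau)=A\tau^{-\theta},\qquad p(\tau)=B\tau^{-\gamma},\qquad e(\tau)=\frac{B\tau^{1-\gamma}}{\gamma-1},\qquad P(\Sigma)=B(\Sigma/A)^{\gamma/\theta},$$

so that $p=P\circ\sigma$. In mass coordinates the equations are

$$X_{tt}+F_s=0,\qquad F=\partial_t\sigma(X_s)+p(X_s),\qquad X(t,s+S)=X(t,s)+L. \tag{2}$$

The system (NS) corresponds to $A=1/\theta$, $B=1$, $L=1$. The data are a specific volume $\tau_0$ and a velocity $U_0$, both $S$-periodic, such that

$$(\mathcal H)\quad\begin{cases}\Sigma_0=\sigma(\tau_0)\text{ is even and Lipschitz, and is smooth and positive outside }S\mathbb Z,\\ \int_0^S\tau_0=L,\\ U_0\text{ is odd and continuous.}\end{cases}$$

Put $X_0(s)=\int_0^s\tau_0$. Following [1], we integrate (2) once in time. Norms and integrals in $s$ refer to one period unless otherwise stated.

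**Definition 2.2.** A *Lagrangian solution* is a pair $(X,\Sigma)$ with initial value $(X_0,\Sigma_0)$, where $X$ is odd in $s$ with the periodicity in (2) and $\Sigma$ is even and $S$-periodic, such that:

(a) $\Sigma\ge0$ is bounded and continuous, $\Sigma_t\in L^2_tL^2_s$, and $\Sigma_s$ and $U=X_t$ belong to $L^\infty_tL^2_s$;

(b) with $\tau=(A/\Sigma)^{1/\theta}$, for every $t$ one has $X_s\ge\tau$ as measures, with equality on $\{\Sigma>0\}$;

(c) the momentum balance holds in the form
$$U=U_0-Z_s,\qquad\text{where}\quad Z=\Sigma-\Sigma_0+\int_0^tP(\Sigma); \tag{3}$$

(d) neither of the quantities
$$\int\Big(\frac{U^2}2+e(\tau)\Big)(t)+\int_0^t\!\!\int\frac{\tau\Sigma_t^2}{\theta\Sigma},\qquad \int\Big(\frac{(U+\Sigma_s)^2}2+e(\tau)\Big)(t)+\int_0^t\!\!\int P'(\Sigma)\Sigma_s^2$$
exceeds its initial value.

By (b), $\tau(t,\cdot)$ is integrable, so $\Sigma(t,\cdot)>0$ a.e. By (3), $U$ is weakly continuous in time with values in $L^2$. The function $Z(t,s)$ is the *impulse* transmitted across the particle $s$ up to time $t$.

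For $h=S/K$, with $K$ a positive integer, consider the periodic particle system

$$h\ddot x_j=F_{j-1}-F_j,\qquad F_j=\dot\sigma_j+p_j,\qquad \tau_j=\frac{x_{j+1}-x_j}h,\quad \sigma_j=\sigma(\tau_j),\quad p_j=p(\tau_j), \tag{4}$$

with $x_j(0)=X_0(jh)$ and $\dot x_j(0)=U_0^h(jh)$. Here $U_0^h$ is odd, periodic and continuous. Write $u_j=\dot x_j$ and $Z_j=\int_0^tF_j$. Let $X^h$ be the piecewise affine interpolant of the $x_j$ at the points $jh$. Let $\Sigma^h$ and $Z^h$ be those of the $\sigma_j$ and $Z_j$ at the points $(j+\frac12)h$.

**Proposition 2.1.** *Assume $(\mathcal H)$. The solutions of (4) are global. If $h\to0$ along a sequence and $U_0^h\to U_0$ uniformly, then a subsequence converges to a Lagrangian solution, with $\Sigma^h\to\Sigma$ and $Z^h\to Z$ locally uniformly. Moreover*
$$\|U(t)\|_{L^2}\le C,\qquad |Z(t,s)|\le Ct^{1/4}\qquad(0\le t\le1), \tag{5}$$
*where $C$ depends on $U_0$ only through a bound for $\sup|U_0|$.*

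**Proof.** Set $w_j=u_j+(\sigma_j-\sigma_{j-1})/h$, so that $h\dot w_j=p_{j-1}-p_j$. Summation by parts over one period gives

$$\frac{\mathrm d}{\mathrm dt}\,h\sum\Big(\frac{u_j^2}2+e(\tau_j)\Big)=-h\sum\frac{\tau_j\dot\sigma_j^2}{\theta\sigma_j},$$

$$\frac{\mathrm d}{\mathrm dt}\,h\sum\Big(\frac{w_j^2}2+e(\tau_j)\Big)=-\frac1h\sum(\sigma_j-\sigma_{j-1})(p_j-p_{j-1})\le0 .$$

Since $\tau_j(0)$ is the mean of $\tau_0$ over a cell, $\sigma_j(0)$ is a value of $\Sigma_0$ on that cell. Hence $\Sigma^h_s(0,\cdot)$ is uniformly bounded. It converges to $\Sigma_0'$ outside $S\mathbb Z$, by smoothness. Both initial energies therefore converge to those in (d).

The two identities bound $X^h_t$ and $\Sigma^h_s$ in $L^\infty_tL^2_s$. At each time some $\tau_j$ is at least $L/S$, so $\Sigma^h$ is bounded. The $\tau_j$ thus stay away from zero, which gives global existence. Uniqueness for (4) gives $x_{-j}=-x_j$.

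The first identity now bounds $\Sigma^h_t$ in $L^2_tL^2_s$. By interpolation, $\Sigma^h$ is bounded in $C^{1/2}$ with respect to $s$ and in $C^{1/4}$ with respect to $t$. The functions $X^h$ are monotone in $s$, locally bounded, and uniformly Lipschitz in time with values in $L^2$. By Ascoli's theorem, along a subsequence, $\Sigma^h$ and $Z^h$ converge locally uniformly and $X^h$ converges in $C_{\rm loc}([0,+\infty[;L^2_{\rm loc})$. This gives (a) and (5).

On compact subsets of $\{\Sigma>0\}$, $X^h_s\to\tau$ uniformly. Together with Fatou's lemma this gives (b). Property (c) is the limit of $u_j=u_j(0)-(Z_j-Z_{j-1})/h$. Finally, (d) follows from weak lower semicontinuity. For the dissipation terms we apply it on compact subsets of $\{\Sigma>0\}$, where their coefficients converge uniformly. □

### 2.3. Return to Eulerian variables

**Proposition 2.2.** *Let $A=1/\theta$, $B=1$, $L=1$. Every Lagrangian solution defines an entropy solution of (NS), for which*
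$$\rho^\theta(t,x)=\theta\,\Sigma\Big(t,\int_0^x\rho(t,x')\,\mathrm dx'\Big). \tag{6}$$

**Proof.** By (a) and (b), the generalized inverse $M(t,\cdot)$ of $X(t,\cdot)$ is odd and uniformly Lipschitz, and $M$ is continuous. Set $\rho=(\theta\Sigma(t,M))^{1/\theta}$. On $\{\rho>0\}$ set $u=U(t,M)$ and $\Lambda=-\Sigma_t(t,M)$, and extend both by zero.

By (b), $M_x=\rho$ on $\{\rho>0\}$. The complement is mapped by $M(t,\cdot)$ to a null set, so $M_x=0$ a.e. there. This proves (6) and the change of variables $\mathrm ds=\rho\,\mathrm dx$. On $\{\rho>0\}$ we have $\rho^{\theta-2}\rho_x=\Sigma_s(t,M)$. Truncating $\rho^{\theta-1/2}$ at a small positive level and letting the level tend to zero gives (i). Property (iv) is (d), and it implies $\Lambda\in L^2$.

Take $\psi\in C_c^\infty(]0,+\infty[\times\mathbb R)$ and put $\Theta=\psi(t,X)$. The integrals below are over $]0,+\infty[\times\mathbb R$. We have $\Theta_t=\psi_t+U\psi_x\in L^2$, and $\iint\Theta_t=0$ is the continuity equation. The derivative $\Theta_s$ is a finite measure, equal to $\tau\psi_x$ on $\{\Sigma>0\}$. For smooth $f$,

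$$\iint f_s\Theta_t=\int f_t\,\mathrm d\Theta_s. \tag{7}$$

Let $Q=\Sigma_0+\int_0^sU_0-\int_0^tP(\Sigma)$. Then $Q_s=U+\Sigma_s\in L^2_{\rm loc}$, while $Q_t=-P(\Sigma)$ is continuous and vanishes on $\{\Sigma=0\}$. By mollification, (7) holds for $f=Q$.

It also holds for $f=(\Sigma-a)_+$ with $a>0$, because $f\in H^1_{\rm loc}$ and $\Theta_s$ is bounded near the support of $f$. We may let $a\to0$, since $\tau\Sigma_t\in L^1_{\rm loc}$ by (d) and the boundedness of $\tau\Sigma$. Subtracting the two identities yields

$$\iint U(\psi_t+U\psi_x)+\big(P(\Sigma)+\Sigma_t\big)\tau\psi_x=0,$$

which is the momentum equation.

On $\{\Sigma>0\}$ we have $U_s=\tau_t=-\tau\Sigma_t/(\theta\Sigma)$. Multiply by $\theta(\Sigma-a)_+\Theta$, integrate by parts, and let $a\to0$:

$$-\iint\tau\Sigma_t\Theta=-\theta\iint U\big(\Sigma\tau\psi_x+\Sigma_s\Theta\big).$$

This is the identity in (ii). The initial data are attained because $X$ is strongly, and $U$ weakly, continuous in $L^2$. □

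## 3. Dense fluid as a rigid body

From here to the end of Section 6, $\theta>\gamma>1$. Set

$$g(\tau)=\frac{p(\tau)}{|\sigma'(\tau)|}=\frac B{\theta A}\,\tau^{1+\theta-\gamma},\qquad\text{so that}\qquad F_j=|\sigma'(\tau_j)|\big(g(\tau_j)-\dot\tau_j\big).$$

Since $\theta>\gamma$, every sufficiently small $\tau_*>0$ satisfies

$$4g(2\tau_*)\le\tau_*. \tag{8}$$

Dense fluid has a very large internal energy. The point of (iii) below is that this energy does not enter the estimate.

**Proposition 3.1.** *Let $(X,\Sigma)$ be a limit, as in Proposition 2.1, of particle systems with $F_j(0)\ge0$ for all $j$. Let $\tau_*$ satisfy (8). Then:*

(i) *$Z$ is nondecreasing in $t$.*

(ii) *If $\tau_0(s)<\tau_*$, then $\tau(t,s)\le2\tau_*$ for $t\le4$.*

(iii) *Suppose that $0<s_0<s_1$ and that $\tau_0<\tau_*$ on $[s_0,s_1]$. Let $\bar U(t)$ be the mean of $U(t,\cdot)$ on $[s_0,s_1]$. For $t\le4$,*
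$$\begin{aligned}\frac12\int_0^{s_0}U^2(t)\le{}&\frac12\int_0^{s_0}U_0^2+\int_{[0,s_0]\cap\{\tau_0\ge\tau_*\}}e(\tau_0)+\tau_*\int_0^{s_0}Z(t,s)\,\mathrm ds\\&+Z(t,s_0)\Big(\sup_{[0,t]}|\bar U|+\tau_*(s_1-s_0)\Big).\end{aligned} \tag{9}$$

**Proof.** (i) The functions $H_j=g(\tau_j)-\dot\tau_j$ satisfy

$$\dot H_j=\frac{F_{j+1}-2F_j+F_{j-1}}{h^2}-g'(\tau_j)H_j+g'(\tau_j)g(\tau_j),\qquad F_j=|\sigma'(\tau_j)|H_j .$$

Along the given trajectory, this is a linear system with nonnegative off-diagonal coefficients and a nonnegative source. Hence $F_j\ge0$ for all time.

(ii) It follows that $\dot\tau_j\le g(\tau_j)$. If $\tau_j(0)\le\tau_*$, then (8) gives $\tau_j\le2\tau_*$ and $\dot\tau_j\le\tau_*/4$ on $[0,4]$. Now pass to the limit.

(iii) Let $k=\lceil s_0/h\rceil$. The particle $j=0$ is at rest by symmetry, so

$$\frac{\mathrm d}{\mathrm dt}\,\frac h2\sum_{j=1}^ku_j^2=h\sum_{j=0}^{k-1}F_j\dot\tau_j-F_ku_k .$$

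If $\tau_j(0)\le\tau_*$, we use $F_j\dot\tau_j\le\tau_*F_j$. Otherwise we use $F_j\dot\tau_j\le-\frac{\mathrm d}{\mathrm dt}e(\tau_j)$ and $e\ge0$.

For $s_0\le jh\le s_1$ we have $u_j\le u_k+\tau_*(s_1-s_0)$. Thus $-u_k$ is at most the modulus of the mean of these $u_j$, plus $\tau_*(s_1-s_0)$. This mean converges to $\bar U$ uniformly in time, because it is expressed through differences of the $Z_j$. Integrating in time, using $F_k\ge0$, and letting $h\to0$ gives (9). □

## 4. An amplifier in impact dynamics

Consider four bodies on a line: a wall of mass $m_1$, two balls of masses $7$ and $1$, and a second wall. Neighbours are joined by weak repulsive springs with Hessian-driven damping.

Fix $m_1>0$ and $0<\delta\le1/200$. For $0<\kappa<1$ put

$$(\lambda_1,\lambda_2,\lambda_3)=(4+\delta,\ 4,\ 25-\delta),\qquad \nu=\kappa^{(\theta+\gamma)/(\gamma-1)}. \tag{10}$$

A *motion of the chain* consists of a number $\zeta$ with $|\zeta|\le1/100$, Lipschitz functions $x_1<x_2<x_3<x_4$ on $[0,4]$, and nondecreasing functions $Z_0,\dots,Z_3$ with values in $[0,m_1/100]$, subject to the following relations. With $\ell_i=x_{i+1}-x_i$,

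$$\begin{cases}x_1(0)=0,\qquad \ell_i(0)=\lambda_i,\qquad |\dot x_1|\le\frac1{100},\qquad |\dot x_4|\le\frac1{100},\\[2pt] m_1\dot x_1=Z_0-Z_1,\qquad \dot x_2=-4+\zeta+\frac17(Z_1-Z_2),\qquad \dot x_3=-8+\zeta+Z_2-Z_3,\end{cases} \tag{11}$$

$$Z_i(t)=\nu\ell_i(t)^{-\theta}-\nu\lambda_i^{-\theta}+\kappa\int_0^t\ell_i^{-\gamma}\qquad(i=1,2,3). \tag{12}$$

No law is imposed on the impulse $Z_0$ which the first wall receives from the left. In free flight, the balls would meet at time $1$ at the point $\delta+\zeta$. The *input* and the *output* of the motion are

$$y=\frac1{m_1}\int_0^1Z_0,\qquad Y=\int_0^4Z_3 .$$

**Lemma 4.1.** *If $\kappa$ is small enough, depending on $\gamma,\theta,m_1,\delta$, then every motion of the chain satisfies*
$$y\le\tfrac\delta2+\zeta\ \Rightarrow\ Y<\tfrac12,\qquad\qquad y\ge2\delta+\zeta\ \Rightarrow\ Y>2. \tag{13}$$

**Proof.** Suppose that one of the implications fails along a sequence $\kappa\to0$. By the theorems of Ascoli and Helly, we may assume that $\zeta$ converges, that the $x_i$ converge uniformly, and that the $Z_i$ converge pointwise. Then $y$ and $Y$ converge. The limit satisfies (11) and $\ell_i\ge0$. By (12), for $i=1,2,3$, the limit $Z_i$ vanishes at $t=0$ and is locally constant on $\{\ell_i>0\}$.

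*Step 1: the springs do no net work in the limit.* Let $W_i=\kappa\ell_i^{1-\gamma}/(\gamma-1)$. Before passing to the limit, (12) gives

$$\int_t^{t'}\dot\ell_i\dot Z_i=W_i(t)-W_i(t')-\theta\nu\int_t^{t'}\ell_i^{-\theta-1}\dot\ell_i^2 .$$

The left side is bounded, because $\dot Z_i\ge0$ and the velocities are bounded. Taking $t=0$ shows that $W_i\le C$, that is, $\ell_i\ge c\kappa^{1/(\gamma-1)}$. By (10), the last term is therefore $O(\kappa)$.

Further, (12) bounds $\int_0^4\kappa\ell_i^{-\gamma}$, so Hölder's inequality gives $\int_0^4W_i\le C\kappa^{1/\gamma}$. Along a subsequence $W_i\to0$ a.e. Hence, for $t,t'$ outside a null set,

$$\int_t^{t'}\dot\ell_i\dot Z_i\to0. \tag{14}$$

*Step 2: collisions between the balls.* Consider a compact time interval on which the limit satisfies $\ell_1,\ell_3>0$. There $7\dot x_2+\dot x_3$ is constant, and
$$\dot\ell_2=-4+\tfrac87Z_2-\tfrac17Z_1-Z_3$$
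is nondecreasing. Differentiate this identity before the limit, multiply by $\dot\ell_2$, and use (14). We find that the limit $|\dot\ell_2|$ is a.e. constant on the interval. Since $\ell_2\ge0$, a collision at nonzero relative speed reverses $\dot\ell_2$. It therefore acts by

$$(\dot x_2,\dot x_3)\mapsto\Big(\frac{3\dot x_2+\dot x_3}4,\ \frac{7\dot x_2-3\dot x_3}4\Big). \tag{15}$$

*Step 3: collisions with the first wall.* On a compact interval where the limit satisfies $\ell_2>0$, the velocity $\dot x_2$ is nondecreasing. Before the limit,
$$7\dot x_2\ddot x_2=\dot\ell_1\dot Z_1+\dot x_1\dot Z_1-\dot x_2\dot Z_2 .$$
By (14) and the bound on $\dot x_1$, the limit satisfies, for almost all $t<t'$ in the interval,

$$\big|\dot x_2(t')^2-\dot x_2(t)^2\big|\le0.02\,\big(\dot x_2(t')-\dot x_2(t)\big).$$

So either $\dot x_2(t')=\dot x_2(t)$, or $|\dot x_2(t')+\dot x_2(t)|\le0.02$. A ball which reaches the wall with velocity $-b\le-1$ cannot keep that velocity. It therefore leaves at once, with a constant velocity within $0.02$ of $b$.

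*Step 4: the case $y\le\delta/2+\zeta$.* For $t\le1$ we have $x_1(t)\le y<\delta+\zeta$. The balls thus move freely until they meet at $t=1$, away from the wall. By (15), their velocities become $(-5+\zeta,-1+\zeta)$.

The inner ball next reaches the wall, at a time when $\ell_2>0$, and leaves with a velocity within $0.03$ of $5$. The balls then meet again, away from the wall, and their velocities become $3.5$ and $9.5$ up to errors of at most $0.06$. From then on $\ell_1$ and $\ell_2$ increase.

Throughout this motion $x_3<31$, whereas $x_4>32$. Hence $Z_3=0$ on $[0,4]$, and $Y=0$.

*Step 5: the case $y\ge2\delta+\zeta$.* If $\ell_1$ were positive on $[0,1[$, we would have $x_1(1)=y>\delta+\zeta=x_2(1)$, which is impossible. So the inner ball reaches the wall before time $1$, while $\ell_2>0$. It leaves with a velocity within $0.03$ of $4$.

The balls then meet at a time $t_*<1$, away from the wall. By (15), the outer ball leaves with velocity at least $12.9$. Since $Z_2$ is nondecreasing, $\dot x_3\ge12.9-Z_3$ on $]t_*,4]$. Also $x_3(t_*)\ge x_1(t_*)\ge-0.01$. Therefore

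$$33.04\ge x_4(4)\ge x_3(4)\ge-0.01+3\cdot12.9-Y,$$

and $Y>5$.

In both cases the limit contradicts the choice of the sequence. □

## 5. (NS) as a singular perturbation of the chain

### 5.1. Scaling and constants

Set

$$d=4^{-1/(\theta-\gamma)},\qquad v=d^{(\gamma-1)/2},\qquad r=dv/4 .$$

Then $d<1$, $v<1$, $r<1/4$ and $rv=d^\theta$. The transformation $X\mapsto(4/v)X(t/4,rs)$ preserves (2) and (4) with the same $A$ and $B$, only the periods and the mesh being changed. We denote its $n$th iterate by a superscript $n$. Thus

$$\tau^n(t,s)=d^n\tau(4^{-n}t,r^ns),\qquad U^n=v^{-n}U(4^{-n}t,r^ns),\qquad Z^n=(rv)^{-n}Z(4^{-n}t,r^ns).$$

Put $E_1=300/(rv^2)$ and $t_0=10/\sqrt{E_1}<1$. Choose an integer $k\ge1$ with $4^kt_0\ge4$, and set

$$m_1=10^4\max\Big\{300(rv^2)^{-k},\ (rv)^{-2k}\big(1+3\sqrt{E_1}\big)^2\Big\},\qquad \delta=\frac{rv}{4m_1}. \tag{16}$$

Let $m_2=7$, $m_3=1$ and $m_4=m_1/r$. With the notation (10), fix $\kappa$ so small that Lemma 4.1 applies and

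$$20\theta\nu\le\kappa,\qquad 8\kappa\le\gamma-1,\qquad 3\kappa\sqrt{E_1}\le1. \tag{17}$$

All these constants depend only on $\gamma$ and $\theta$.

The remaining parameter is the mass $\varepsilon\le1/100$ of a spring. We take

$$A=\nu\varepsilon^{-\theta},\qquad B=\kappa\varepsilon^{-\gamma}. \tag{18}$$

A homogeneous piece of fluid of mass $\varepsilon$ and length $\ell$ then has $\sigma=\nu\ell^{-\theta}$ and $p=\kappa\ell^{-\gamma}$. The function $P(\Sigma)=\kappa(\Sigma/\nu)^{\gamma/\theta}$ does not depend on $\varepsilon$. Choose $\tau_*\le\varepsilon$ satisfying (8).

The choice (18) is only a choice of units. If time, length and density in (NS) are measured in units $\mathsf T,\mathsf L,\mathsf R$, the coefficients become

$$A=\frac{\mathsf R^{\theta-1}\mathsf T}{\theta\mathsf L^2},\qquad B=\frac{\mathsf R^{\gamma-1}\mathsf T^2}{\mathsf L^2}.$$

For any $\mathsf T>0$, the values (18) are obtained with $\mathsf R=(\theta\mathsf TA/B)^{1/(\theta-\gamma)}$ and $\mathsf L=\mathsf T\mathsf R^{(\gamma-1)/2}B^{-1/2}$. Both tend to zero with $\mathsf T$. The unit circle with unit mass then has periods $L=1/\mathsf L$ and $S=1/(\mathsf R\mathsf L)$, which are as large as we wish.

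### 5.2. The initial data

Let $0<\eta<\min(\tau_*,\varepsilon^2)$, and define $m$ by
$$(1-r)m=m_1+8+3(\varepsilon+2\eta).$$
Then $m\le2m_1$. Divide $[rm,m]$ into consecutive closed intervals

$$I_1,\ J_1,\ I_2,\ J_2,\ I_3,\ J_3 .$$

The *block* $I_i$ has mass $m_i$. The *junction* $J_i$ consists of a *spring* of mass $\varepsilon$ between two *layers* of mass $\eta$.

Set $\tau_0=\eta$ on the blocks and $\tau_0=\lambda_i/\varepsilon$ on the spring of $J_i$. On the layers, interpolate smoothly and monotonically, with all derivatives zero at the ends, and with the final value $\tau_0(m)=d\eta$. Extend $\tau_0$ to a smooth function on $]0,m/r]$ by

$$\tau_0(rs)=\tau_0(s)/d .$$

The interval $I_4=[m,m+m_4]=r^{-1}I_1$ is the first block of the next larger copy. We call $[r^{n+1}m,r^nm]$ the *$n$th stage*.

We now fix $\eta$ so small that

$$\int_{[0,m]\cap\{\tau_0\ge\tau_*\}}e(\tau_0)\le1. \tag{19}$$

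This is possible for the following reasons. Energies are multiplied by $rv^2<1/4$ from one stage to the next, so all the springs together contribute at most $4\kappa/(\gamma-1)\le1/2$. On the rest of the domain of integration, $e(\tau_0)\le e(\tau_*)$. That set lies in the layers and in the stages for which $\eta d^{-n}\ge\tau_*$, so its measure tends to zero with $\eta$.

Take $\mathsf T$ small, and extend $\tau_0$ to an even $S$-periodic function, smooth and positive outside $S\mathbb Z$, with integral $L$ over a period. Near zero, $\tau_0$ is integrable because $r/d<1$. The function $\Sigma_0$ is Lipschitz because $\Sigma_0(rs)=rv\,\Sigma_0(s)$ and $v<1$.

For $|\zeta|\le1/100$, let $V_\zeta$ be a smooth function, depending affinely on $\zeta$, which vanishes outside $[rm,m]$ and equals

$$0\ \text{ on }I_1,\qquad -4+\zeta\ \text{ on }I_2,\qquad -8+\zeta\ \text{ on }I_3 .$$

We require that $|V_\zeta|\le9$, that $|V_\zeta'|\le20/\varepsilon$, and that $V'_\zeta$ be supported in a fixed compact subset of the interiors of the three springs. On $[0,S/2]$ define

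$$U_0(s)=\sum_{n\ge0}v^nV_0(r^{-n}s),\qquad U_{0,N,\zeta}(s)=\sum_{n=0}^{N-1}v^nV_0(r^{-n}s)+v^NV_\zeta(r^{-N}s), \tag{20}$$

and extend these functions to be odd and periodic. They satisfy $(\mathcal H)$. As $N\to\infty$, $U_{0,N,\zeta}\to U_0$ uniformly in $s$ and $\zeta$.

On the springs of $[rm,m]$, (17) gives $g(\tau_0)\ge\kappa/(\theta\nu\varepsilon)\ge20/\varepsilon$. By scaling, $U'_{0,N,\zeta}\le g(\tau_0)$ everywhere. For fixed $N$ and small $h$, $\tau_0$ is constant on each cell which meets the support of $U'_{0,N,\zeta}$. Hence the particle system with data $(\tau_0,U_{0,N,\zeta})$ satisfies $F_j(0)\ge0$ for all $j$.

Any limit of these particle systems as $h\to0$, with $N$ and $\zeta$ fixed, will be called an *$(N,\zeta)$-solution*. Proposition 3.1 applies to it and to all its rescalings. Summing a geometric series, we also have

$$\int_0^m|U^n(0,s)|^2\,\mathrm ds\le\tfrac43\big(7\cdot4.01^2+8.01^2+81\cdot6\varepsilon\big)\le250\qquad(n\ge0). \tag{21}$$

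### 5.3. The law of a junction

Given an $(N,\zeta)$-solution and $n\ge0$, let $x_i(t)$ be the mean of $X^n(t,\cdot)$ on $I_i$, and put $\ell_i=x_{i+1}-x_i$. Below, $o(1)$ denotes a quantity which tends to zero with $\varepsilon$, uniformly with respect to $n$, $N$, $\zeta$, the solution, and the extension of $\tau_0$ beyond $m/r$.

**Lemma 5.1.** *Fix $E>0$ and $\ell_->0$. Suppose that $T\le4$, and that $\int_{J_i}|U^n|^2\le E$ and $\ell_i\ge\ell_-$ on $[0,T]$. Then, uniformly for $t\le T$ and $s\in J_i$,*
$$Z^n(t,s)=\nu\ell_i(t)^{-\theta}-\nu\lambda_i^{-\theta}+\kappa\int_0^t\ell_i^{-\gamma}+o(1).$$

**Proof.** We omit the superscript $n$. By (3) and $|J_i|\le2\varepsilon$,

$$|Z(t,s)-Z(t,s')|\le\omega:=2\sqrt{2\varepsilon E}\qquad(s,s'\in J_i). \tag{22}$$

We claim that $\Sigma_0(s)\ge\Sigma_0(s')$ implies $\Sigma(t,s)\ge\Sigma(t,s')-2\omega$. Suppose that $D=\Sigma(\cdot,s')-\Sigma(\cdot,s)$ is positive at $t$, and let $t'$ be its last zero before $t$. Since $P$ is increasing, (3) and (22) give $D(t)\le D(t')+2\omega=2\omega$. This proves the claim.

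Let $\bar\sigma(t)$ be the value of $\Sigma$ at the midpoint of the spring. The claim gives $\Sigma\le\bar\sigma+2\omega$ on the spring, and $\Sigma\ge\bar\sigma-2\omega$ on all of $J_i$. By Proposition 3.1(ii), each of the four blocks has spatial length at most $2\varepsilon m_4$. Property (b) and (18) now give

$$\ell_i\ge\Big(\frac\nu{\bar\sigma+2\omega}\Big)^{1/\theta},\qquad\text{and}\qquad \ell_i\le(1+2\varepsilon)\Big(\frac\nu{\bar\sigma-2\omega}\Big)^{1/\theta}+4\varepsilon m_4\quad\text{if }\bar\sigma>2\omega .$$

Since $\ell_i\ge\ell_-$, it follows that $\bar\sigma=\nu\ell_i^{-\theta}+o(1)$. Insert this in the definition of $Z$ and use (22). □

### 5.4. Estimates at all scales

**Lemma 5.2.** *If $\varepsilon$ is small enough, depending only on $\gamma$ and $\theta$, there is an integer $n_*$, independent of $N$ and $\zeta$, such that every $(N,\zeta)$-solution satisfies, for $n\ge n_*$ and $t\le4$,*
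$$\int_0^{m/r}|U^n(t,s)|^2\,\mathrm ds\le10^{-4}m_1,\qquad 0\le Z^n(t,s)\le\frac{m_1}{100}\quad(0\le s\le m). \tag{23}$$

**Proof.** We always apply (9) with $[s_0,s_1]=I_4$. By (19) and (21), its first two terms add up to at most $126$.

We prove by induction that, for some $t_1\in\,]0,t_0]$ independent of $N$ and $\zeta$,

$$\int_0^m|U^n(t,s)|^2\,\mathrm ds\le300\qquad\text{for }t\le T_n:=\min(t_0,4^nt_1). \tag{24}$$

For $n=0$, this follows from (9) and (5) if $t_1$ is small enough. The number $t_1$ may depend on $\varepsilon$ and $\tau_0$.

Assume (24) for $n-1$. Since $T_n\le4T_{n-1}$, scaling gives $\int_0^{m/r}|U^n|^2\le E_1$ on $[0,T_n]$. Thus $|\dot x_3|$ and $|\dot x_4|$ are at most $\sqrt{E_1}$, and $\ell_3\ge\lambda_3-20\ge1$ on this interval. For small $\varepsilon$, Lemma 5.1 and (3) give

$$Z^n(t,m)\le\nu+\kappa+o(1)\le3\kappa,\qquad Z^n(t,s)\le1+2\sqrt{mE_1}\le\big(1+3\sqrt{E_1}\big)\sqrt{m_1} \tag{25}$$

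for $t\le T_n$ and $0\le s\le m$. Since $\tau_*\le\varepsilon$, (9) and (17) now yield

$$\frac12\int_0^m|U^n|^2\le126+3\kappa\sqrt{E_1}+o(1)\le150 .$$

This proves (24) for all $n\ge0$, and (25) for all $n\ge1$.

Choose $n_*>k$ with $T_{n_*-k}=t_0$. For $n\ge n_*$, rescale (24) and (25) from level $n-k$ to level $n$. Since $4^kt_0\ge4$, the definition (16) of $m_1$ gives (23). □

### 5.5. Transmission from one stage to the next

Define the output of the $n$th stage by

$$Y_n=\int_0^4Z^n(t,m)\,\mathrm dt .$$

By scaling and the choice of $\delta$, the input of this stage is

$$\frac1{m_1}\int_0^1Z^n(t,rm)\,\mathrm dt=\delta\,Y_{n+1}. \tag{26}$$

**Proposition 5.1.** *If $\varepsilon$ is small enough, depending only on $\gamma$ and $\theta$, then for $n_*\le n\le N$:*

(i) *every $(N,\frac1{100})$-solution satisfies $Y_n<\frac12$;*

(ii) *every $(N,-\frac1{100})$-solution satisfies $Y_n>2$.*

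**Proof.** Put $\zeta_N=\zeta$, and $\zeta_n=0$ for $n<N$. We first show that, for small $\varepsilon$, every $(N,\zeta)$-solution satisfies

$$\delta Y_{n+1}\le\tfrac\delta2+\zeta_n\ \Rightarrow\ Y_n<\tfrac12,\qquad \delta Y_{n+1}\ge2\delta+\zeta_n\ \Rightarrow\ Y_n>2\qquad(n_*\le n\le N). \tag{27}$$

Otherwise one of these implications fails along a sequence $\varepsilon\to0$, with $n$, $N$, $\zeta$ and the solution depending on $\varepsilon$. Translate the block centres so that $x_1(0)=0$. Let $Z_0=Z^n(\cdot,rm)$, and let $Z_i$ be the value of $Z^n$ at the right end of $J_i$.

By (23), the $x_i$ are uniformly Lipschitz, and $|\dot x_1|,|\dot x_4|\le1/100$. The $Z_i$ are nondecreasing with values in $[0,m_1/100]$. After extraction, $\zeta_n$ converges, the $x_i$ converge uniformly, and the $Z_i$ converge pointwise.

The initial lengths of the blocks and layers are $O(\varepsilon)$, so $\ell_i(0)\to\lambda_i$. Integrating (3) over each block and using (22), we see that the limit satisfies (11). By Lemma 5.1, it satisfies (12) up to the first zero of $\ell_i$. But (12) and the boundedness of $Z_i$ prevent such a zero.

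The limit is therefore a motion of the chain. By (26) and dominated convergence, its input and output are the limits of $\delta Y_{n+1}$ and $Y_n$. This contradicts Lemma 4.1, and (27) follows.

By (23) and (26), $0\le\delta Y_{N+1}\le1/100$. If $\zeta=1/100$, the first implication in (27) gives $Y_N<1/2$. It then gives $Y_n<1/2$ for $n=N-1,\dots,n_*$ in turn. If $\zeta=-1/100$, then $2\delta+\zeta\le0$, and the second implication applies in the same way. □

## 6. Nonuniqueness of the trajectories: $\theta>\gamma$

**Theorem 6.1.** *Let $\theta>\gamma>1$. There exist continuous functions $\rho_0$ and $u_0$ on $\mathbb T$, of class $C^\infty$ on $\mathbb T\setminus\{0\}$, with $\int\rho_0=1$, $\rho_0^{\theta-1/2}\in H^1(\mathbb T)$ and, for some $C>0$,*
$$C^{-1}|x|^{\frac2{2\theta-\gamma-1}}\le\rho_0(x)\le C|x|^{\frac2{2\theta-\gamma-1}},\qquad |u_0(x)|\le C|x|^{\frac{\gamma-1}{2\theta-\gamma-1}}\qquad\big(|x|\le\tfrac12\big),$$
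*which have the following property. For every $T>0$, (NS) has a continuum of global entropy solutions with data $(\rho_0,u_0)$ whose densities are pairwise distinct on $[0,T]\times\mathbb T$.*

**Proof.** Fix $\varepsilon$ as in Proposition 5.1. Let $(\rho_0,u_0)$ be the Eulerian form, in the original units, of the data $(\tau_0,U_0)$ of Section 5.2.

These functions are smooth, and $\rho_0$ is positive, away from the origin. Near the origin, multiplying $x$ by $v/4=d^{(2\theta-\gamma-1)/2}$ multiplies $\rho_0$ by $d$ and $u_0$ by $d^{(\gamma-1)/2}$. This gives the stated bounds. The condition $\rho_0^{\theta-1/2}\in H^1$ follows from $\Sigma_0'\in L^2$.

Choose $n\ge n_*$ such that $4^{1-n}\mathsf T\le T$, and let $c\in[1/2,2]$. For $N\ge n$, consider the particle system (4) with data $(\tau_0,U_{0,N,\zeta})$. Denote by $Y^h_{n,N}(\zeta)$ the quantity $Y_n$ computed from its interpolant $Z^h$. It is a continuous function of $\zeta$, since (4) is a smooth ordinary differential equation.

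By Propositions 2.1 and 5.1, for all sufficiently small $h$,

$$Y^h_{n,N}\big(\tfrac1{100}\big)<\tfrac12,\qquad Y^h_{n,N}\big(-\tfrac1{100}\big)>2 .$$

Indeed, a sequence $h\to0$ violating either inequality would have a limit contradicting Proposition 5.1. Fix such a mesh $h_N\le1/N$. By the intermediate value theorem, there is $\zeta(N)$ with $Y^{h_N}_{n,N}(\zeta(N))=c$.

Now let $N\to\infty$. The velocities $U_{0,N,\zeta(N)}$ converge uniformly to $U_0$. Proposition 2.1 provides a Lagrangian solution with data $(\tau_0,U_0)$, and the locally uniform convergence of the impulses shows that it satisfies $Y_n=c$. In the original units, Proposition 2.2 turns it into an entropy solution with data $(\rho_0,u_0)$.

By (3) and (6), the number $Y_n$ is determined by the restriction of $\rho$ to $[0,4^{1-n}\mathsf T]\times\mathbb T$. Different values of $c$ therefore give different densities on $[0,T]\times\mathbb T$. □

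**Remark.** Since $u_0$ is bounded, these data satisfy all the hypotheses of the existence theorem [13, Theorem 2.1] when $1<\gamma<\theta<2\gamma$. In this range, the class of solutions in which that theorem gives existence is not a uniqueness class.

## 7. Uniqueness of Lagrangian solutions: $\theta=\gamma$

The phenomenon disappears when (1) becomes (DIN). The argument is the first-order reformulation of [1, Section 6], combined with monotonicity as in [2]. We include it to show that the strict inequality $\theta>\gamma$ is needed for the solutions constructed here.

**Proposition 7.1.** *If $\theta=\gamma>1$, data satisfying $(\mathcal H)$ have exactly one Lagrangian solution.*

**Proof.** Existence is Proposition 2.1. Here $P(\Sigma)=b\Sigma$ with $b=B/A$. Set $y=U+\Sigma_s-bX$. By (3),

$$\begin{cases}X_t+\Sigma_s-(bX+y)=0,\\ y_t+b(bX+y)=0.\end{cases}$$

Let $(X_1,\Sigma_1)$ and $(X_2,\Sigma_2)$ be two solutions with the same data. The measure $\pi_i=\partial_sX_i-\tau_i$ is nonnegative and carried by $\{\Sigma_i=0\}$. Integrating by parts over a period, we obtain

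$$\int(\Sigma_1-\Sigma_2)_s(X_1-X_2)=-\int(\Sigma_1-\Sigma_2)(\tau_1-\tau_2)+\int\Sigma_2\,\mathrm d\pi_1+\int\Sigma_1\,\mathrm d\pi_2\ge0 .$$

Hence $D=\|X_1-X_2\|^2_{L^2}+\|y_1-y_2\|^2_{L^2}$ satisfies $\dot D\le CD$ and $D(0)=0$. Thus $X_1=X_2$, and $\Sigma_1=\Sigma_2$ by (b). □
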